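\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{assumption}{Assumption A1}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{The Effective Sample Size of Constant Step-Size Inference\\ for Optimal Q-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals from constant step-size Q-learning are centered at a biased target, and much recent work tries to remove the bias by post-processing running averages. We determine how far any such method can go. Consider a learner that remembers the last $M$ samples of each state-action pair and adds arbitrary statistics of them into sums occupying $D$ bits per pair. It reads these sums at the end of each of $K$ epochs, and an epoch has $N$ samples per pair. We prove that on large Markov decision processes, for fixed $K$, the shortest uniformly valid interval for an optimal Q-value has length
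\[
\min\{N,\;MD\max(M,D)^{K-1}\}^{-1/2}
\]
up to a factor $N^{o(1)}$. In particular, with step size $\eta$ and batch size $B$, no correction based on a few averaged Q-tables improves the exponent of the worst-case error $\sqrt{\eta/B}$. A corrected form of sample-averaged Q-learning attains the optimal length with finite-sample coverage, whether or not actions are tied.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) is increasingly expected to report the accuracy of its estimate of the optimal Q-function $Q^*$. A popular recipe runs Q-learning with a constant step size, keeps a running average of the iterates, and attaches a confidence interval to that average. The iterates forget their starting point quickly, and only a few Q-tables need to be stored. However, the maximum in the Bellman operator creates a bias that averaging does not remove. \citet{panda2026} seek better accuracy by averaging $B$ samples in every update. Other authors extrapolate across step sizes, and many further corrections are conceivable. This raises a basic question: how short can a valid interval for $Q^*$ be if it is built from the running sums of a learner that forgets?

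We answer this question with matching lower and upper bounds. The lower bound places no restriction on the statistics being summed or on how the sums are processed. If the sums are never fed back to the learner, the effective sample size is the product of the learner's memory window and the storage per state-action pair, capped at the number of samples. This remains true until the storage is nearly large enough to hold the transition model. Each round of feedback multiplies the effective sample size by the larger of the two factors. When both factors are polylogarithmic, any polynomial rate requires order $\ln N/\ln\ln N$ rounds. The upper bound comes from a simple correction to sample-averaged Q-learning. For example, retaining one extra batch lowers its error floor from order $B^{-1/2}$ to order $B^{-1}$.

Section 2 discusses earlier work. Section 3 defines the sampling model and the class of estimators. Section 4 states the main theorem and constructs the intervals, and Section 5 concludes. All proofs are in the appendix.

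\section{Literature Review}

\citet{lee2022} develop random scaling for stochastic gradient descent. \citet{xie2022} apply it to constant step-size Q-learning through a functional central limit theorem centered at the stationary mean. \citet{panda2026} allow a constant batch size and bound the stationary error by $O(\eta^{1/2})$. Their functional limit has the same center, so their intervals for $Q^*$ require the bias to be negligible. \citet{li2023} and \citet{panda2024} use decaying step sizes, the latter together with growing batches. \citet{zhangxie2024} expand the constant step-size bias and apply Richardson--Romberg extrapolation. \citet{zhang2024} show that nonsmoothness produces a bias of order $\eta^{1/2}$, whose leading term extrapolation can cancel. \citet{zhangxie2026} extend this to Markovian data and give an extrapolation that needs no knowledge of ties. These improvements concern a fixed problem as $\eta\to0$. We study guarantees that are uniform over problems.

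\citet{hirano2012} rule out locally unbiased estimation of nondifferentiable functionals. This does not affect the rate $N^{-1/2}$, which the model-based estimator attains \citep{azar2013}. \citet{li2024} prove a lower bound for the ordinary Q-learning update. The closest lower bound to ours is due to \citet{salgia2024}. They show that averaging local Q-learning iterates across agents gives no speedup unless the number of rounds is of order $1/(1-\gamma)$, up to logarithms. Their bound concerns a prescribed update and long horizons. Ours allows arbitrary local computation and post-processing, and it applies at every fixed discount factor.

Several of our tools have precedents. Recentering a Bellman update at a reference value comes from variance reduction \citep{sidford2018,wainwright2019}. Encoding random bits in the Fourier spectrum of piecewise linear functions on the cube follows the sketching lower bound of \citet{lww2019}. Hiding a signal in one of many coordinates follows \citet{shamir2014}, and our chain of hidden strings is a form of pointer chasing \citep{nisan1993}. Bounding a conditional score by the length of a message is in the spirit of \citet{barnes2020}, and we use a supermartingale of \citet{bercu2008} to do so. The new steps are the two arguments that exploit additivity, in Appendices \ref{app:hide} and \ref{app:finish}, and their realization inside a Markov decision process (MDP).

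\section{Problem Setup}

We consider an MDP with $S\ge2$ states, $A\ge2$ actions, transition matrix $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$, and let $\|\cdot\|$ be the maximum norm. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)$.

A \emph{sweep} consists of one sampled reward and next state for every state-action pair. Samples are independent across pairs and sweeps. At step $t$, sample-averaged Q-learning reads the next $B_t$ sweeps, forms their empirical reward $\widehat r_t$ and transition matrix $\widehat P_t$, and sets
\begin{equation}\label{eq:ql}
Q_t=(1-\eta_t)Q_{t-1}+\eta_tY_t,\qquad Y_t=\widehat r_t+\gamma\widehat P_tV_{t-1},\qquad V_{t-1}=V(Q_{t-1}).
\end{equation}
Here $Q_0=0$, $\eta_t\in(0,1]$, and $V(Q)(s)$ is $\max_aQ(s,a)$ truncated to $[0,H]$. For rewards in $[0,1]$ the truncation has no effect on \eqref{eq:ql}. Two runs on the same data contract by the factor $1-\eta_t/H$ at each step. With constant $\eta$ and $B$, the iterate is therefore essentially a function of the last $HB/\eta$ sweeps, up to a logarithmic factor. The following definition keeps only this property and the use of running sums.

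\begin{definition}\label{def:avg}
Suppose that epoch $p=1,\dots,K$ has $N$ fresh sweeps $\xi_{p,1},\dots,\xi_{p,N}$. An \emph{$(M,D,K)$-averaging estimator} has the form
\begin{equation}\label{eq:class}
Z_p=\sum_{i=1}^N\phi_{p,i}\big(U,Z_1,\dots,Z_{p-1};\ \xi_{p,i-M+1},\dots,\xi_{p,i}\big),\qquad \widehat Q=\Psi(U,Z_1,\dots,Z_K).
\end{equation}
The sums take values in a finite abelian group $G$ with $\log_2|G|\le DSA$. The seed $U$ is independent of the data, the measurable maps $\phi_{p,i}$ and $\Psi$ are arbitrary, and sweeps with nonpositive indices are omitted.
\end{definition}

Thus $M$ is the window length and $D$ is the number of stored bits per pair. A collection of finite-precision registers is such a group. Weighted averages, batch means, histograms, stored samples and a final iterate can all be kept in this way. The case $K=1$ is ordinary averaging without feedback. The definition also covers $K$ rounds in which agents process $M$ fresh sweeps each and a server receives the sum of their messages.

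\section{Asymptotic Results}

We first determine the best accuracy of averaging estimators and then construct intervals that attain it. The only condition on the reward and transition laws is the following.

\begin{assumption}
All sampled rewards lie in $[0,1]$.
\end{assumption}

Let $\eps^*$ be the infimum of those $\eps$ for which some $(M,D,K)$-averaging estimator satisfies
\[
\Pr\big(|\widehat Q(s,a)-Q^*(s,a)|\le\eps\big)\ge3/4
\]
for every pair $(s,a)$ and every MDP with the given $S$, $A$ and $\gamma$ that obeys Assumption A1. This is a weak requirement, which makes the lower bound stronger. Our intervals will have simultaneous coverage at any prescribed level.

\subsection{The effective sample size}

Define
\[
N_{\rm eff}=MD\max(M,D)^{K-1},\qquad h=\lceil\log_AS\rceil .
\]

\begin{theorem}\label{thm:main}
Fix $\gamma,\nu\in(0,1)$ and $c\ge1$. There are constants $N_0$ and $C$, depending only on these, such that the following statements hold for $N\ge N_0$ and positive integers $M$, $D$ and $K\le\ln N$.
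\begin{enumerate}
\item If $S\ge DN^\nu$, and either $K=1$ or $S\ge N^3$, then
\[
\eps^*\ge N^{-\nu}\max\left\{\frac1{\sqrt N},\ \Big(\frac{\gamma^h}{\ln^7N}\Big)^{K-1}\frac1{\sqrt{N_{\rm eff}}}\right\}.
\]
\item If $SA\le N^c$ and $M,D\ge\ln^3N$, then
\[
\eps^*\le C\sqrt{\frac{\ln N}N}+\frac{(C\ln N)^{K+1}}{\sqrt{N_{\rm eff}}}.
\]
\item If $SA\le N^c$ and $D\ge CS\ln N$, then $\eps^*\le C\sqrt{(\ln N)/N}$.
\end{enumerate}
\end{theorem}

Part 3 is the familiar model-based bound. It shows that the condition $S\ge DN^\nu$ is essentially necessary. Parts 1 and 2 match in the following sense.

\begin{corollary}\label{cor:rate}
Let $N\to\infty$ with $\gamma$ fixed, $SA\le N^c$ and $\ln^3N\le M,D\le N$.
\begin{enumerate}
\item If $K=1$ and $S\ge DN^\nu$ for some fixed $\nu>0$, then $\eps^*=N^{o(1)}\min(N,MD)^{-1/2}$.
\item If $K$ is fixed, $S\ge N^3$ and $A\to\infty$, then $\eps^*=N^{o(1)}\min(N,N_{\rm eff})^{-1/2}$.
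\item Suppose $M,D\le\ln^cN$, $S\ge N^3$ and $A\ge N^{1/c}$. For each fixed $\omega\in(0,1/2)$, the least $K$ with $\eps^*\le N^{-\omega}$ is $\Theta(\ln N/\ln\ln N)$.
\end{enumerate}
\end{corollary}

The lower bound also applies to the exact recursion \eqref{eq:ql}, whose memory is not strictly finite. Take any number of runs of \eqref{eq:ql} through the same $N$ sweeps, with deterministic schedules satisfying $B_t/\eta_t\le M_0$. Keep $D_0SA$ scalar sums, which is the size of $D_0$ Q-tables. After each sweep, add to each sum a function of the current iterates. These functions may vary with time, and we require them to be bounded by $N^c$ and $N^c$-Lipschitz. Each term is stored with independent unbiased random rounding to an adjacent multiple of $N^{-c}$.

\begin{corollary}\label{cor:ql}
In this setting let $SA\le N^c$ and $S\ge D_0N^\nu$. Consider intervals whose centers are any functions of the stored sums and whose half-widths are any functions of the data. Suppose that they have coverage at least $95\%$ for each entry of $Q^*$ in every MDP obeying Assumption A1. For all large $N$, there are an MDP and an entry for which the half-width exceeds
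\[
N^{-\nu}\min(N,M_0D_0)^{-1/2}
\]
with probability at least $0.15$.
\end{corollary}

For constant schedules, $M_0=B/\eta$. Hence extrapolation of any fixed order, or any nonlinear correction using $N^{o(1)}$ tables, leaves a worst-case error of at least $N^{-o(1)}\sqrt{\eta/B}$. For $\eta_t=t^{-\rho}$ and $B_t=\lceil t^\beta\rceil$ with $0\le\rho<1$ and $\beta\ge0$, we have $M_0\asymp N^{(\rho+\beta)/(1+\beta)}$. These schedules therefore cannot give uniform root-$N$ intervals with a few tables either. The obstruction comes from the maximum: with a single action, the stationary mean of \eqref{eq:ql} is exactly $Q^*$.

\subsection{Online inference via a retained batch}

Choose a step size $\eta\in(0,1]$, batch sizes $B$ and $\widetilde B$, and an even $T$ with $BT+\widetilde B\le N$. In the first epoch, run \eqref{eq:ql} for $T$ steps and keep
\[
\bar Y=\frac2T\sum_{t=T/2+1}^TY_t,\qquad \bar V=\frac2T\sum_{t=T/2+1}^TV_{t-1}.
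\]
Both averages are biased. Nevertheless, $\bar Y$ equals $r+\gamma P\bar V$ up to a martingale average. It remains only to estimate $P(V^*-\bar V)$, and few samples are needed because $V^*-\bar V$ is small. We retain $\widetilde B$ further sweeps, with empirical transition matrix $\widetilde P$, and let $\widehat Q$ be the unique solution of
\begin{equation}\label{eq:correct}
\widehat Q=\bar Y+\gamma\widetilde P\big(V(\widehat Q)-\bar V\big).
\end{equation}
The right side is a $\gamma$-contraction, so value iteration computes $\widehat Q$.

For a level $\alpha\in(0,1)$, put
\[
L=\ln\frac{2KSA(T+2)}\alpha,\qquad \lambda=H\sqrt{\frac{2\eta L}B},\qquad \widetilde\lambda=H\sqrt{\frac{2L}{\widetilde B}}.
\]
Each later epoch repeats these steps with one change. Let $\bar Y'$, $\bar V'$ and $\widehat Q'$ come from the previous epoch. If $\lambda\le\widetilde\lambda$, we define $Y_t$ as before and use the recentered update
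\begin{equation}\label{eq:recenter}
Q_t=(1-\eta)Q_{t-1}+\eta\big\{\bar Y'+\gamma\widehat P_t(V_{t-1}-\bar V')\big\}.
\end{equation}
If $\lambda>\widetilde\lambda$, we instead hold $V_{t-1}=V(\widehat Q')$ fixed throughout the epoch.

\begin{theorem}\label{thm:ci}
Suppose that Assumption A1 holds, $\lambda,\widetilde\lambda\le1/2$ and $T\ge(2H/\eta)\ln N$. After $K$ epochs, the intervals
\[
\widehat Q(s,a)\pm\left\{3H^2\sqrt{\frac L{BT}}+H\lambda\widetilde\lambda\min(\lambda,\widetilde\lambda)^{K-1}\right\}
\]
contain all entries of $Q^*$ simultaneously with probability at least $1-\alpha$.
\end{theorem}

No gap or uniqueness condition on the optimal actions is needed. For $K=1$ the second term equals $2H^3L\sqrt{\eta/(B\widetilde B)}$. Thus the learning batch and the retained batch multiply in the error bound, although they only add in the sample count.

\section{Conclusion}

We determined, up to subpolynomial factors, the worst-case accuracy of inference for $Q^*$ from the running sums of a learner that forgets. A uniform root-$N$ interval requires a long window, substantial storage or repeated feedback, and Theorem \ref{thm:main} gives the tradeoff among them. Three questions remain open: (i) the sharp dependence on $H$, which we treated as fixed; (ii) whether the factor $N^{o(1)}$ can be replaced by logarithms; and (iii) the exact tradeoff for $K\ge2$ when $A$ is bounded or $S<N^3$.

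\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}, part 1}

Throughout, $N$ is large in terms of $\gamma$ and $\nu$, and TV denotes total variation distance.

The first term in the maximum is standard. Let one pair pay a Bernoulli reward with mean $1/2$ or $1/2+x$, where $x=1/(4\sqrt{KN})$, and then enter an absorbing state with zero reward. The Kullback--Leibler divergence per sweep is at most $4x^2$. By Pinsker's inequality the two data laws have $\mathrm{TV}\le8^{-1/2}<1/2$. Hence $\eps^*\ge x/2\ge N^{-\nu-1/2}$.

For the second term we may now assume $N_{\rm eff}<N$, so that $M,D<N$.

\subsection{The hard MDPs}

For $j,w\in\{0,1\}^m$, write $j\cdot w=\sum_lj_lw_l$ and $\chi_w(j)=(-1)^{j\cdot w}$. For a function $\theta$ on $\{0,1\}^m$, write $\widehat\theta(w)=2^{-m}\sum_j\theta(j)\chi_w(j)$. The first lemma shows that the Bellman equation can read off a Fourier coefficient of a transition law.

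\begin{lemma}\label{lem:read}
Suppose that states $o_0,\dots,o_m$ satisfy $V^*(o_l)=V^*(o_0)+xw_l$ for $1\le l\le m$, where $w\in\{0,1\}^m$ and $0<x\le1$. One can add $2^m(m+3)$ states whose rewards and transitions do not depend on $w$, including states $g_{j,y}$ for $j\in\{0,1\}^m$ and $y=\pm1$, with the following property. For any $\theta:\{0,1\}^m\to[-1,1]$, a new zero-reward pair that moves to $g_{j,y}$ with probability $(1+y\theta(j))/2^{m+1}$ has optimal Q-value
\[
\beta+\frac{\gamma^3x}{8m(m+1)}\,\widehat\theta(w),
\]
where $\beta$ does not depend on $\theta$.
\end{lemma}

We call such a pair a \emph{row with profile $\theta$}.

\begin{proof}
The piecewise linear interpolant of $(-1)^z$ has slope $-2$ on $[0,1]$, and its slope jumps by $4(-1)^{q+1}$ at each integer $q\ge1$. Therefore
\begin{equation}\label{eq:parity}
(-1)^z=\sum_{q=0}^mc_q\max(z,q)\qquad(z=0,\dots,m),
\end{equation}
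where $c_0=-2$, $c_q=4(-1)^{q+1}$ for $0<q<m$, and $c_m=(1-\sum_{q=1}^{m-1}qc_q)/m$. The last sum has absolute value at most $2m$, so $|c_q|\le4$ for all $q$.

Add states $f_{j,q}$ for $j\in\{0,1\}^m$ and $0\le q\le m$. The first action pays zero, draws $l$ uniformly from $\{1,\dots,m\}$, and moves to $o_l$ if $j_l=1$ and to $o_0$ otherwise. Every other action pays $\gamma xq/m$ and moves to $o_0$. Then
\[
V^*(f_{j,q})=\gamma V^*(o_0)+\frac{\gamma x}m\max(j\cdot w,q).
\]
At $g_{j,y}$, every action pays zero and moves to $f_{j,q}$ with probability $(1+yc_q/4)/(2m+2)$. The remaining probability goes to $f_{0,0}$. By \eqref{eq:parity},
\[
V^*(g_{j,y})=\beta_j+y\,\frac{\gamma^2x}{8m(m+1)}\chi_w(j),
\]
where $\beta_j$ does not depend on $y$. Averaging over the transition law of the row and multiplying by $\gamma$ proves the claim.
\end{proof}

\paragraph{Parameters.} Set
\[
k=\lceil4/\nu\rceil,\qquad d=\lceil\tfrac52\log_2N\rceil,\qquad d_*=\lceil\log_2(DN^{\nu/2})\rceil\le d,\qquad n_*=2^{d_*}.
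\]
The MDP hides binary strings $w^0,\dots,w^{K-1}$. The last has length $d_*$ and the others have length $d$. We also put $w^\ell_0=0$. Define the amplitudes
\[
\kappa_0=\frac1{\sqrt M\ln^4N},\qquad \kappa_\ell=\frac1{\sqrt{\max(M,D)}\,\ln^4N}\quad(1\le\ell\le K-1),
\]
except that the last amplitude $\kappa_{K-1}$ receives an extra factor $N^{-1/k}$. This exception applies also when $K=1$. Layer $\ell$ of the MDP will contain states with
\begin{equation}\label{eq:signal}
V^*(o^\ell_l)=V^*(o^\ell_0)+x_\ell w^\ell_l .
\end{equation}

\paragraph{Layer $0$.} At $o^0_l$, the first action pays a Bernoulli reward with mean $(1+\kappa_0w^0_l)/2$, and the other actions pay zero. All actions lead to an absorbing state with zero reward. Thus \eqref{eq:signal} holds with $x_0=\kappa_0/2$.

\paragraph{Layers $1\le\ell\le K-1$.} Apply Lemma \ref{lem:read} to the states $o^{\ell-1}_l$. For each index $l$ of $w^\ell$, including $l=0$, create a group of $m_0=\lfloor S/(10K(d+1))\rfloor$ states, all of whose actions are rows. A group has
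\[
n_0=m_0A\ge\frac{SA}{20K(d+1)}
\]
rows. Let $u^\ell\in\{1,\dots,n_0\}$ be a hidden address. In group $l$, row $u^\ell$ has profile $\kappa_\ell w^\ell_l\chi_{w^{\ell-1}}$, and all other rows have profile zero.

Let $o^\ell_l$ be the root of a tree of depth $h$ whose leaves are the states of group $l$. Each node has at most $A$ children, and its actions choose among them with zero reward. Such a tree needs at most $2m_0+h+1$ states. The root has value $\gamma^h$ times the largest row value in its group. Hence \eqref{eq:signal} holds with
\[
x_\ell=\frac{\gamma^{h+3}\kappa_\ell}{8d(d+1)}\,x_{\ell-1}.
\]

\paragraph{Output rows.} Apply Lemma \ref{lem:read} to the states $o^{K-1}_l$. The conditions on $S$ ensure that at most $S/2$ states have been used so far. All actions of the remaining states are rows, which we call output rows. There are at least $SA/2$ of them. Output row $i$ has profile
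\[
\theta_i=\frac1{(d_*+2)\sqrt{n_*}}\sum_{v\in\{0,1\}^{d_*}}b_{iv}\chi_v ,
\]
where $b_i$ belongs to the set $\mathcal C$ of sign vectors for which $\|\theta_i\|\le1$. By Hoeffding's inequality, a uniform sign vector lies outside $\mathcal C$ with probability at most $2n_*e^{-(d_*+2)^2/2}\le1/2$. Thus $|\mathcal C|\ge2^{n_*-1}$. Lemma \ref{lem:read} gives
\begin{equation}\label{eq:output}
Q^*(i)=\beta(w^0,\dots,w^{K-1})+\delta\,b_{i,w^{K-1}},\qquad \delta=\frac{\gamma^3x_{K-1}}{8d_*(d_*+1)(d_*+2)\sqrt{n_*}},
\end{equation}
for a known function $\beta$. Since $n_*\le2DN^{\nu/2}$ and $1/k\le\nu/4$,
\[
\delta\ge N^{-\nu}\big(\gamma^h/\ln^7N\big)^{K-1}N_{\rm eff}^{-1/2}.
\]
It remains to prove $\eps^*\ge\delta$. We draw all the hidden variables $w^\ell$, $u^\ell$ and $b_i$ independently and uniformly from their ranges.

The \emph{carrier} of the bit $w^\ell_l$ is the first action at $o^0_l$ if $\ell=0$, and row $u^\ell$ of group $l$ otherwise. Relative to its law when the bit is zero, a sample from the carrier has density
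\begin{equation}\label{eq:carrier}
1+\kappa_\ell w^\ell_l\,\sigma .
\end{equation}
Here $\sigma$ is twice the reward minus one in layer $0$. In later layers, $\sigma=y\chi_{w^{\ell-1}}(j)$ when the next state is $g_{j,y}$. If the bit is zero, $\sigma$ is a uniform sign. The strings and addresses affect the data only through the carriers.

\subsection{An information inequality}

For functions on $\{0,1\}^d$, let $\langle f,g\rangle=2^{-d}\sum_vf(v)g(v)$.

\begin{lemma}\label{lem:info}
Let $(j_i,y_i)$, $1\le i\le m$, be independent and uniform on $\{0,1\}^d\times\{\pm1\}$, where $m^2\le2^d$. Put $e_i(v)=\alpha_i(v)y_i\chi_v(j_i)$, where $\alpha_i:\{0,1\}^d\to[-1,1]$ is determined by the first $i-1$ pairs. Let $Z$ be a finite-valued variable whose mutual information with the $m$ pairs is $I$ nats. Then, for any functions $\psi_z:\{0,1\}^d\to[-1,1]$,
\[
\ev\sum_{i=1}^m\langle\psi_Z,e_i\rangle\le\sqrt{6I}.
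\]
\end{lemma}

\begin{proof}
Suppose $|f|\le1$ and $f$ is determined by the first $i-1$ pairs. Then $\langle f,e_i\rangle=y_i\widehat{f\alpha_i}(j_i)$ has conditional mean zero. By Parseval's identity, its conditional second moment is at most $2^{-d}$.

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Successive conditioning therefore gives, for fixed $z$ and $t>0$,
\[
\ev\exp\Big(t\sum_i\langle\psi_z,e_i\rangle-\frac{t^2}2\sum_i\langle\psi_z,e_i\rangle^2\Big)\le\big(1+t^22^{-d-1}\big)^m\le e^{t^2/2}.
\]
Apply the Donsker--Varadhan inequality $\ev_\mu f\le\mathrm{KL}(\mu\|\mu')+\ln\ev_{\mu'}e^f$ to the joint law of $Z$ and the pairs, and to the product of their marginals. This yields
\[
t\,\ev\sum_i\langle\psi_Z,e_i\rangle\le I+\frac{t^2}2+\frac{t^2}2\,\ev\sum_i\langle\psi_Z,e_i\rangle^2 .
\]
The last sum is at most the operator norm of the Gram matrix of the $e_i$, which is at most $1+(\sum_{i\ne i'}\langle e_i,e_{i'}\rangle^2)^{1/2}$. By the first paragraph, its expectation is at most $1+m2^{-d/2}\le2$. The desired expectation is thus at most $I/t+3t/2$, and we optimize over $t$.
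\end{proof}

\subsection{A running sum cannot detect a hidden layer}\label{app:hide}

\begin{lemma}\label{lem:hide}
Let $1\le\ell\le K-1$ and set $w^{\ell'}=0$ for all $\ell'>\ell$. Fix all remaining hidden variables except $(u,v)=(u^\ell,w^{\ell-1})$. Let $Z$ be the sum \eqref{eq:class} for one epoch, with the seed and the earlier sums fixed. Let $\mu_{u,v}$ be its law, and let $\mu'_v$ be its law when $w^\ell$ is also replaced by zero. For uniform $(u,v)$,
\[
\ev_{u,v}\mathrm{TV}(\mu_{u,v},\mu'_v)\le80\,\kappa_\ell\sqrt{DSA/n_0}+3/N .
\]
\end{lemma}

\begin{proof}
Divide the epoch into blocks $X_1,\dots,X_J$ of $M$ sweeps, where $J=\lceil N/M\rceil$, padding the last block with unused sweeps. Add unused blocks $X_0$ and $X_{J+1}$. Let $P_0$ be the law of a block when $w^{\ell-1}$ and $w^\ell$ are both zero. This law does not depend on $(u,v)$.

The two block laws to be compared have densities $\Lambda_v$ and $\Lambda_v\Gamma_{u,v}$ with respect to $P_0$. Here $\Lambda_v$ and $\Gamma_{u,v}$ are the products of the factors \eqref{eq:carrier} in layers $\ell-1$ and $\ell$. Each has at most $Md$ factors, and the two involve disjoint samples.

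\emph{Step 1: bounded densities.} Form each product one factor at a time, and stop as soon as its logarithm leaves $[-0.1,0.1]$. The stopped product is still a density, since the partial products form a martingale under $P_0$. Its logarithm lies in $[-0.2,0.2]$.

Stopping changes the law in TV by at most the probability of stopping under the original law. Under that law the logarithms of the factors are independent, are bounded in absolute value by $2\kappa$, and have means in $[0,\kappa^2]$, where $\kappa$ is the relevant amplitude. Since $Md\kappa^2=O(\ln^{-7}N)$, Hoeffding's inequality and a union bound make the stopping probability at most $N^{-2}$. From now on, $\Lambda_v$ and $\Gamma_{u,v}$ denote the stopped products. The total cost of this replacement is at most $3J/N^2\le3/N$.

\emph{Step 2: interpolation.} For $\tau\in[0,1]$, let the blocks be independent with density
\[
F_\tau=\Lambda_v+\tau\dot F,\qquad \dot F=\Lambda_v(\Gamma_{u,v}-1).
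\]
Then $1/2\le F_\tau\le3/2$. Choose $\varphi_{u,v}:G\to[-1/2,1/2]$ so that $\ev_1\varphi_{u,v}(Z)-\ev_0\varphi_{u,v}(Z)$ equals the TV distance between the laws of $Z$ at $\tau=1$ and $\tau=0$. We will bound the derivative of $\ev_\tau\varphi_{u,v}(Z)$ on average over $(u,v)$.

Generate the blocks as follows. Draw independent $X^0_t\sim P_0$, and mark each index $t$ independently with probability $1/2$. Set $X_t=X^0_t$ if $t$ is marked. Otherwise draw $X_t$ independently with density $2F_\tau-1$. The law of the marks and of $X^0$ does not depend on $(u,v)$. The product rule gives
\begin{equation}\label{eq:deriv}
\frac{d}{d\tau}\ev_\tau\varphi_{u,v}(Z)=8\sum_{t=1}^J\ev\Big[\varphi_{u,v}(Z)\,\mathbf 1\{t-1,t,t+1\text{ marked}\}\,F_\tau(X_{t-1})\dot F(X_t)F_\tau(X_{t+1})\Big].
\end{equation}
Indeed, the three marks occur with probability $1/8$. Given them, those three blocks have law $P_0$, and all other blocks have density $F_\tau$.

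\emph{Step 3: use of additivity.} We treat the odd indices in \eqref{eq:deriv}; the even indices are handled identically. Let $\mathcal T$ be the set of odd $t\in\{1,\dots,J\}$ for which $t-1$, $t$ and $t+1$ are marked. Let $\mathcal G$ be generated by the marks and by all of $X^0$ except the samples from the rows of layer $\ell$ in the blocks of $\mathcal T$. Given $\mathcal G$, these remaining samples are independent uniform pairs $(j,y)$.

Write $Z=Z'+Z''$, where $Z'$ collects the summands whose windows meet a block of $\mathcal T$. Such a window lies entirely in marked blocks. Hence $Z'$ is a function of the marks and $X^0$ alone, and it is the same function for every $(u,v)$. The variable $Z''$ involves no block of $\mathcal T$, so it is independent of the remaining samples given $\mathcal G$. Put
\[
\psi_{u,z}(v)=2\,\ev[\varphi_{u,v}(z+Z'')\mid\mathcal G]\in[-1,1].
\]
The odd terms of \eqref{eq:deriv} then sum to $4\,\ev[\psi_{u,Z'}(v)\,\Sigma_u(v)]$, where
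\[
\Sigma_u(v)=\sum_{t\in\mathcal T}F_\tau(X_{t-1})F_\tau(X_{t+1})\Lambda_v(X_t)\big(\Gamma_{u,v}(X_t)-1\big).
\]

The first three factors of each term are $\mathcal G$-measurable. Expand $\Gamma_{u,v}-1$ as the sum of its martingale increments. Since $(3/2)^2e^{0.2}e^{0.1}<4$, this gives $\Sigma_u=4\kappa_\ell\sum_ie_i$, with $e_i$ of the form in Lemma \ref{lem:info}. The index $i$ runs over the remaining samples at address $u$ in the groups $l\ge1$. There are at most $2Nd\le2^{d/2}$ of them.

Let $I_u$ be the mutual information between these samples and $Z'$, conditional on $\mathcal G$. Samples at different addresses are conditionally independent, so $\sum_uI_u\le\ln|G|\le DSA$. Apply Lemma \ref{lem:info} conditionally on $\mathcal G$, and then Jensen's inequality. The average of the odd terms over $(u,v)$ is at most
\[
\frac{16\kappa_\ell}{n_0}\sum_u\sqrt{6I_u}\le16\kappa_\ell\sqrt{6DSA/n_0}.
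\]
Adding the even terms, integrating over $\tau$ and using $32\sqrt6<80$ proves the lemma.
\end{proof}

\subsection{Completion of the proof}\label{app:finish}

Suppose that $\eps^*<\delta$. Then some averaging estimator has error less than $\delta$ with probability at least $3/4$ at each output row, for every value of the hidden variables.

\emph{Step 1: one string per epoch.} Define an ideal experiment in which the data of epoch $p$ are generated with $w^\ell$ replaced by zero for all $\ell\ge p$. The last epoch is unchanged. We pass from the real experiment to the ideal one by modifying epochs $p=1,\dots,K-1$ in order. Within epoch $p$, we replace $w^{K-1},w^{K-2},\dots,w^p$ by zero in that order.

When $w^\ell$ is replaced in epoch $p$, the earlier epochs are already ideal, so they involve only strings and addresses with indices at most $p-2$. Since $\ell\ge p$, the pair $(u^\ell,w^{\ell-1})$ is uniform given the seed, the earlier sums and all other hidden variables. Lemma \ref{lem:hide} therefore bounds the change in the joint law of the hidden variables and $(U,Z_1,\dots,Z_p)$. Later epochs apply the same Markov kernel to both laws and cannot increase TV.

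There are at most $K^2$ replacements. Hence the real and ideal joint laws of the hidden variables and $(U,Z_1,\dots,Z_K)$ are at distance at most
\[
K^2\left(\frac{80\sqrt{20K(d+1)}}{\ln^4N}+\frac3N\right)=o(1).
\]
We now work in the ideal experiment. The failure probability at each output row is at most $1/4+o(1)$. Moreover, $w^{K-1}$ is independent of the other hidden variables together with $(U,Z_1,\dots,Z_{K-1})$.

\emph{Step 2: the last sum has low degree.} We construct the last epoch for all values $v$ of $w^{K-1}$ on one probability space. For each bit $l$ and each block of $M$ sweeps, maximally couple the samples of its carrier under $v_l=0$ and $v_l=1$. Do this independently over bits and blocks, and let all other samples be common to every $v$. By \eqref{eq:carrier} and Pinsker's inequality, two coupled versions differ with probability at most $\kappa_{K-1}\sqrt M\le N^{-1/k}\ln^{-4}N$.

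Call a bit active for a window if its two versions differ in a block that the window meets. A window meets at most two blocks. The probability that some window has more than $k$ active bits is therefore at most
\[
N\big(2d_*N^{-1/k}\ln^{-4}N\big)^{k+1}=o(1).
\]
Outside this event, each summand of $Z_K(v)$ depends on at most $k$ coordinates of $v$. Identify strings with subsets of $\{1,\dots,d_*\}$. M\"obius inversion, which is valid in every abelian group, then gives
\begin{equation}\label{eq:mobius}
Z_K(v)=\sum_{I\subseteq v,\ |I|\le k}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}Z_K(I').
\end{equation}
The terms with $|I|>k$ vanish because each summand is constant in some coordinate of $I$. Thus at most $(d_*+1)^k$ values of $Z_K$ determine all $n_*$ values.

\emph{Step 3: decoding.} Let $\Pi$ consist of $Z_1,\dots,Z_{K-1}$ and the values $Z_K(I)$ with $|I|\le k$. Its entropy is at most $(K+(d_*+1)^k)DSA$ bits. Give a decoder $\Pi$ together with $(U,w^0,\dots,w^{K-2})$, which is independent of $b$.

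For each $v$, the decoder evaluates the right side of \eqref{eq:mobius} and applies $\Psi$. It guesses $b_{iv}$ to be the sign of the resulting estimate at row $i$ minus $\beta(w^0,\dots,w^{K-2},v)$. By \eqref{eq:output} and Steps 1 and 2, its error probability, averaged over $i$ and $v$, is at most $1/4+o(1)\le1/3$.

The binary entropy of $1/3$ is less than $0.92$ bits. By Fano's inequality for each bit and concavity, the conditional entropy of $b$ is at most $0.92n_*$ bits per output row. Its prior entropy is at least $n_*-1$ bits per row. Consequently,
\[
\frac{SA}2\,(0.08\,n_*-1)\le\big(K+(d_*+1)^k\big)DSA .
\]
This is false for large $N$, because $n_*\ge DN^{\nu/2}$ while $K+(d_*+1)^k=O(\ln^kN)$. Hence $\eps^*\ge\delta$. \qed

\section{Proof of Theorem \ref{thm:ci}}

For the averages of epoch $p$, define the residual $\varrho_p=\|\bar Y-r-\gamma P\bar V\|$ and the error $\Delta_p=\|\bar V-V^*\|$. Put $\varrho_0=0$, $\Delta_0=H$ and $\eps_1=H^2\sqrt{L/(BT)}$. In each epoch we condition on the earlier epochs and use at most $SA(T+2)$ scalar concentration bounds. Each fails with probability at most $2e^{-L}$, so all of them hold with probability at least $1-\alpha$.

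\emph{The residual.} Each entry of $\bar Y-r-\gamma P\bar V$ is the average of $BT/2$ martingale differences with conditional range at most $H$. The Azuma--Hoeffding inequality gives $H\varrho_p\le\eps_1$.

\emph{The correction.} Subtracting $Q^*=r+\gamma PV^*$ from \eqref{eq:correct} gives
\[
\widehat Q-Q^*=(\bar Y-r-\gamma P\bar V)+\gamma\widetilde P\big(V(\widehat Q)-V^*\big)+\gamma(\widetilde P-P)(V^*-\bar V).
\]
The retained batch is independent of $\bar V$. By Hoeffding's inequality, the last term has norm at most $\Delta_p\sqrt{2L/\widetilde B}$. Since $\|V(Q)-V^*\|\le\|Q-Q^*\|$, the corrected estimate of epoch $p$ satisfies
\begin{equation}\label{eq:corrbound}
\|\widehat Q-Q^*\|\le\eps_1+\widetilde\lambda\Delta_p .
\end{equation}

\emph{The iterates.} Both \eqref{eq:ql} and \eqref{eq:recenter} can be written as
\[
Q_t-Q^*=(1-\eta)(Q_{t-1}-Q^*)+\eta\gamma\widehat P_t(V_{t-1}-V^*)+\eta\zeta_t .
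\]
In the first epoch, $\zeta_t=\widehat r_t+\gamma\widehat P_tV^*-Q^*$. Under \eqref{eq:recenter},
\[
\zeta_t=(\bar Y'-r-\gamma P\bar V')+\gamma(\widehat P_t-P)(V^*-\bar V').
\]
In either case, an entry of $\zeta_t$ is a constant of size at most $\varrho_{p-1}$ plus an average of $B$ independent centered variables with range at most $2\Delta_{p-1}$.

Let $W_0=0$ and $W_t=(1-\eta)W_{t-1}+\eta\zeta_t$. The squared weights of the individual samples in $W_t$ sum to at most $\eta/B$. Hoeffding's inequality gives
\[
W_{\max}:=\max_{t\le T}\|W_t\|\le\varrho_{p-1}+\Delta_{p-1}\sqrt{2\eta L/B}.
\]
The difference $E_t=Q_t-Q^*-W_t$ satisfies $\|E_0\|\le H$ and
\[
\|E_t\|\le(1-\eta/H)\|E_{t-1}\|+\eta\gamma W_{\max}.
\]
Using $1+\gamma H=H$, we obtain $\|Q_t-Q^*\|\le He^{-\eta t/H}+HW_{\max}$. For $t\ge T/2$ the first term is at most $H/N\le\eps_1$. Therefore $\Delta_p\le2\eps_1+\lambda\Delta_{p-1}$.

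If instead the value is held fixed during epoch $p$, then \eqref{eq:corrbound} for the previous epoch gives $\Delta_p\le\eps_1+\widetilde\lambda\Delta_{p-1}$. Since $\lambda,\widetilde\lambda\le1/2$, iterating yields
\[
\Delta_K\le4\eps_1+H\lambda\min(\lambda,\widetilde\lambda)^{K-1}.
\]
Substituting this into \eqref{eq:corrbound} proves the theorem. \qed

\section{Proof of Theorem \ref{thm:main}, parts 2 and 3}

For part 2 we may assume $M,D\le N$. Otherwise we replace any larger value by $N$, and the second term in Theorem \ref{thm:ci} is then $O(\ln N/\sqrt N)$ times a factor $\lambda$ or $\widetilde\lambda$ of size $O(\ln^{-1/2}N)$. Take $\alpha=1/4$, $\eta=1$ and
\[
m=\lceil H\ln(2HN)\rceil,\qquad B=\Big\lfloor\frac M{4(m+1)}\Big\rfloor,\qquad \widetilde B=\Big\lfloor\frac D{2\lceil\log_2S\rceil}\Big\rfloor .
\]
Let $T$ be the largest even integer with $BT\le N/2$. Then $T\ge2(m+1)$, $BT\ge N/4$ and $BT+\widetilde B\le N$. Moreover, $\lambda=O(\ln N/\sqrt M)$ and $\widetilde\lambda=O(\ln N/\sqrt D)$, and both are at most $1/2$ for large $N$. Theorem \ref{thm:ci} gives the stated bound. It remains to put the procedure in the form \eqref{eq:class}.

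The iterates of \eqref{eq:ql} and \eqref{eq:recenter} have norm at most $2H$. Compute $V_{t-1}$ and $Y_t$ from a run restarted at zero at time $t-1-m$. By contraction this changes each by at most $1/N$, and the results depend on at most $(m+1)B\le M$ sweeps. Round them down to multiples of $1/N$.

Each of the resulting $SA+S$ sums fits in a cyclic group of order at most $HN^2+1$. Each retained next state is a sum with a single term in a cyclic group of order $S$. The total storage is at most $DSA$ bits. These changes add at most $4/N$ to each $\varrho_p$ and $2/N$ to each $\Delta_p$. The preceding proof therefore applies with $\eps_1$ enlarged by a constant factor.

For part 3, use one epoch to count all transitions and to sum the rewards rounded to multiples of $1/N$. This needs $O(S\ln N)$ bits per pair and a window of length one. Let $\widehat Q$ be the optimal Q-function of the resulting model. By contraction,
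\[
\|\widehat Q-Q^*\|\le H\|\widehat r+\gamma\widehat PV^*-Q^*\|+H/N,
\]
where $\widehat r$ and $\widehat P$ are the empirical means over the epoch. Hoeffding's inequality and a union bound complete the proof. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Apply Theorem \ref{thm:main} with arbitrarily small $\nu$. This gives the first statement directly. For the second, $h=o(\ln N)$, so $\gamma^h=N^{-o(1)}$.

For the third, $h$ is bounded. With $\nu=\omega/2$, the lower bound is at least $N^{-\omega/2}(\ln N)^{-O(K)}$, which forces $K=\Omega(\ln N/\ln\ln N)$. The upper bound is at most $C\sqrt{(\ln N)/N}+(C/\sqrt{\ln N})^{K+1}$. This is below $N^{-\omega}$ for some $K=O(\ln N/\ln\ln N)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ql}]
Let $M=\lceil(H(4c+2)\ln N+2)M_0\rceil$. In any run, the complete batches inside a window of $M$ sweeps cover at least $M-2M_0$ sweeps. Since $\eta_t\ge B_t/M_0$, their step sizes sum to at least $H(4c+2)\ln N$. Restarting the run from zero at the first such batch therefore changes its current iterate by at most $HN^{-4c-2}$. No restart is needed while the window contains the whole past.

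Implement the rounding of a term $g$ as $N^{-c}\lfloor N^cg+U'\rfloor$, where $U'$ is uniform on $[0,1]$ and belongs to the seed. The restart changes a rounded term with probability at most $HN^{-2c-2}$. There are at most $N^{2c+1}$ terms. Hence, with probability at least $1-H/N$, the centers of the intervals coincide with an $(M,D,1)$-averaging estimator with $D=O(D_0\ln N)$.

Let $\eps$ be the bound in the corollary. Suppose that the half-width exceeds $\eps$ with probability less than $0.15$ for every MDP and entry. The averaging estimator then has error at most $\eps$ with probability at least $0.8-H/N\ge3/4$, so $\eps^*\le\eps$. Since $MD=O(M_0D_0\ln^2N)$, this contradicts part 1 of Theorem \ref{thm:main} applied with $\nu/2$.
\end{proof}

\end{document}
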